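# Using the data twice in tree-based spatial clustering: A threshold in the spline dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Scanner method builds a spanning tree from the distances between neighboring spline fits, and then cuts that tree using the same data. We ask when this reuse can turn noise into clusters. The errors are assumed Gaussian and independent across the $n$ locations, with a common well-conditioned covariance. On graphs with quadratic volume growth and bounded chromatic number, the answer depends on the number $p$ of coefficients per curve and the maximum degree $\Delta$. If $p\ge C\Delta$, every tree computed from the neighbor distances explains, per cut, essentially no more noise than a fixed tree, up to a term polylogarithmic in $np$. If $2\le p\le\Delta/2-1$, there is such a graph and a specially designed distance-based tree for which one cut explains a constant fraction of the noise. The growth condition can be dropped when $p\ge C\Delta^2$. Above these dimensions, and under a minimum trend size, we bound the error of the globally minimized, suitably tuned Scanner criterion for every $n$, with no separation between clusters.

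**KEYWORDS**

fusion penalty, information percolation, minimum spanning tree, selection bias, spatial cluster detection

## 1 | INTRODUCTION

Spanning trees are a standard tool for grouping monitoring stations into contiguous regions, because each set of removed edges defines a connected partition. Suppose that curves

$$y(\mathbf s_i,t)=g(\mathbf s_i,t)+\epsilon(\mathbf s_i,t),\qquad i=1,\dots,n,$$

are observed at $T$ time points on the vertices of a spatial graph. Wang and Zhang (2024) proposed Scanner for detecting trends and clusters in such data. It fits a spline at each location, weights each edge by the distance between the two fitted coefficient vectors, and places a fusion penalty on the minimum spanning tree (MST).

Our question comes from the fact that this tree has already seen the noise. Inside a true cluster, it joins the neighbors whose errors happen to be similar. A large branch might therefore collect errors that point in a common direction, and cutting it off would look like a discovery. *How much pure noise can a few cuts of such a tree explain?*

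The existing theory does not address this question. Li and Sang (2019), Padilla et al. (2018) and Fan and Guan (2018) study trees or graphs that do not depend on the responses. Zhang et al. (2024) introduced the model-based MST. Their analysis and that of Wang and Zhang (2024) let the local sample size diverge until the tree separates the clusters, and the latter keeps $n$ fixed. A union bound over all spanning trees typically costs a term of order $n$. Selective inference (Gao et al., 2024) tests a chosen pair of clusters, and randomization (Tian & Taylor, 2018) changes the procedure.

Related work studies what inner products reveal about Gaussian vectors. Brennan et al. (2021) show that the inner products on the edges of a graph are jointly close to Gaussian, in dimensions that grow polynomially with the number of edges. Mao and Zhang (2024) bound from below the average error of recovering inner products from binary edges. We need control of every branch of a tree, given exact distances, in a dimension that may stay bounded.

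In this paper, we show that the reuse is harmless once the spline dimension is large compared with the degree of the graph, and that the required dimension does not depend on $n$. For graphs of quadratic growth and bounded chromatic number, we determine its order over the class of all distance-based trees. The main step is an exact representation. The other spline coordinates supply *independent* additive noise on every edge, so the distances are only a weak noisy measurement of the signs in any one coordinate. Embedding signs in a vector model follows Wolff (1989). We then apply information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020) and the erasure comparison of Abbe et al. (2018).

Section 2 describes the estimator. Section 3 gives the upper bounds, Section 4 gives the counterexamples, and Section 5 concludes. All proofs are in the Supporting Information.

## 2 | METHODOLOGY

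### 2.1 | The model and the tree

Let $\mathcal G$ be a connected graph on $n\ge4$ locations, with maximum degree $\Delta$ and chromatic number $\chi$. A Delaunay triangulation is planar, so it has $\chi\le4$. Let $X$ be the $T\times p$ design matrix formed by an intercept and $J=p-1$ spline functions, and put $H=X^\top X/T$. The local least squares estimate at location $i$ is

$$\tilde\alpha_i=\theta_i+\xi_i\in\mathbb R^p,$$

where $\theta_i$ is its mean. Locations in one cluster have the same $\theta_i$. We write $\xi$ for the $n\times p$ matrix with rows $\xi_i$, and

$$D_{uv}=\|\xi_u-\xi_v\|^2,\qquad uv\in\mathcal G.$$

A spanning tree of $\mathcal G$ is *distance-based* if it is a measurable function of the weights $\|\tilde\alpha_u-\tilde\alpha_v\|$, $uv\in\mathcal G$. The MST is one example.

Removing $k$ edges of a tree $\mathcal T$ gives a partition $\mathcal S$ into $k+1$ sets. With bars denoting averages, define

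$$\mathrm{BSS}(\mathcal S)=\sum_{S\in\mathcal S}|S|\,\|\bar\xi_S-\bar\xi\|^2,\qquad \Gamma(\mathcal T)=\max_{k\ge1}\max_{\mathcal S}\frac{\mathrm{BSS}(\mathcal S)}{k}.$$

Thus $\Gamma(\mathcal T)$ is the largest amount of noise explained per cut.

### 2.2 | Penalized estimation

Write $\alpha_i=(\mu_i,\beta_i^\top)^\top$, and let $\beta_i^*$ be the spline part of $\theta_i$. Up to an additive constant, the Scanner criterion on the MST $\mathcal T$ is

$$Q(\alpha)=\frac12\sum_i(\tilde\alpha_i-\alpha_i)^\top H(\tilde\alpha_i-\alpha_i)+\sum_i\mathcal P(\|\beta_i\|;\gamma_1,\lambda_{1i})+\sum_{uv\in\mathcal T}\mathcal P(\|\alpha_u-\alpha_v\|;\gamma_2,\lambda_2).$$

The minimax concave penalty $\mathcal P(t;\gamma,\lambda)$ equals $\lambda t-t^2/(2\gamma)$ for $t\le\gamma\lambda$, and $\gamma\lambda^2/2$ otherwise.

## 3 | THEORETICAL PROPERTIES

Throughout, $C$ and $C_0$ are absolute constants, $C$ may change from line to line, and $L=\log(np)$. We use the following conditions.

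- **(C1)** The $\xi_i$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[\sigma^2/\kappa,\sigma^2]$.
- **(C2)** Every ball of radius $r\ge1$ in $\mathcal G$ has at most $Ar^2$ vertices.
- **(C3)** The eigenvalues of $H$ lie in $[h_1,h_2]$, with $h_1>0$.
- **(C4)** If $\beta_i^*\ne0$, then $\|\beta_i^*\|\ge(\gamma_1+\sqrt{2\gamma_1/h_1})\lambda_{1i}$.

Condition (C1) allows temporal correlation, but its Gaussian assumption is stronger than the moment conditions of Wang and Zhang (2024). For independent Gaussian errors of common variance, $\Sigma$ is proportional to $H^{-1}/T$, so one can take $\kappa=h_2/h_1$. Condition (C2) holds for the usual planar lattices. Conditions (C3) and (C4) are used only for the error of the estimator.

We consider two regimes.

- **(a)** Condition (C2) holds and $p\ge p_0:=\lceil C_0\kappa^2\chi\Delta\rceil$. Put $\nu=A^2L^4$.
- **(b)** The graph is arbitrary and $p\ge p_0:=\lceil C_0\kappa^2\chi\Delta^2\rceil$. Put $\nu=L$.

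In either regime, for $0<\varepsilon\le1$, let

$$\Lambda_\varepsilon=(1+\varepsilon)\operatorname{tr}\Sigma+C\varepsilon^{-1}\sigma^2p_0\,\nu\log n .$$

**Theorem 1.** *Suppose that (C1) holds, together with (a) or (b), and fix $\varepsilon\in(0,1]$. For each $k\ge1$, let $\mathcal M_k$ be a list of at most $n^{2k}$ orthogonal projections of $\mathbb R^n$, each of rank at most $k$. The lists may be any measurable functions of $D$. Then, with probability at least $1-3/n$,*

$$\|\Pi\xi\|_F^2\le k\Lambda_\varepsilon\qquad\text{for all }k\ge1\text{ and all }\Pi\in\mathcal M_k .$$

A fixed projection of rank $k$ has $E\|\Pi\xi\|_F^2=k\operatorname{tr}\Sigma$, so the leading term cannot be improved. The theorem allows the candidates to be chosen from the distances and the final choice to be made from all the data.

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold, all $\theta_i$ are equal, and $\mathcal T$ is distance-based.*

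1. *With probability at least $1-3/n$, $\Gamma(\mathcal T)\le\Lambda_\varepsilon$.*
2. *If $n\to\infty$ with $\Delta$ and $\kappa$ bounded and $p/\log^2n\to\infty$, then $\Gamma(\mathcal T)/\operatorname{tr}\Sigma\to1$ in probability.*

In the setting of part 2, consider least squares segmentation of the $\tilde\alpha_i$ with a constant penalty per cut. The smallest penalty that avoids false clusters is $(1+o_p(1))\operatorname{tr}\Sigma$. This value is the same for the MST as for a tree chosen before seeing the data.

When true clusters are present, the weights also depend on the signal. The next lemma handles this for the MST. Let $\mathcal G_0$ consist of the edges with $\theta_u=\theta_v$, and let $F_0$ be its minimum spanning forest under the weights $D$. This forest is a function of $D$.

**Lemma 1.** *Under (C1), almost surely every edge of the MST that lies in $\mathcal G_0$ belongs to $F_0$.*

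Let $m$ be the number of MST edges outside $\mathcal G_0$, and let $\bar b=\max_{uv\in\mathcal G}\|\theta_u-\theta_v\|$.

**Theorem 2.** *Suppose that (C1), (C3) and (C4) hold, together with (a) or (b). Let*

$$\lambda_2\ge2(\Delta+3)h_2\sqrt{n\Lambda_1},\qquad \gamma_2\lambda_2^2\ge8h_2^2\Lambda_1/h_1. \tag{1}$$

*With probability at least $1-3/n$, every $\hat\alpha$ with $Q(\hat\alpha)\le Q(\theta)$, and in particular every global minimizer, satisfies*

$$\sum_i\|\hat\alpha_i-\theta_i\|^2\le\frac{32h_2^2}{h_1^2}(m+1)\Lambda_1+\frac{8m}{h_1}\min\Big\{\frac{\gamma_2\lambda_2^2}{2},\ \lambda_2\bar b\Big\}.$$

**Corollary 2.** *In regime (b) of Theorem 2, suppose that $\Delta,\kappa,h_2,1/h_1$ and $T\sigma^2$ are bounded, and that (1) holds with equalities. Then, on the same event,*

$$\frac1n\sum_i\|\hat\alpha_i-\theta_i\|^2=O\Big(\frac{(m+1)(J+\log^2n)}{nT}\Big).$$

No separation between clusters is needed, and $m$ never exceeds the number of edges of $\mathcal G$ between clusters. If the MST keeps each of $K$ clusters connected, then $m+1=K$, and the bound is the rate for known clusters up to the $\log^2n$ term. For comparison, the squared stochastic error in Wang and Zhang (2024) is of order $J/T$ with $n$ fixed.

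Corollary 2 uses $\gamma_2$ of order $1/n$. With the customary $\gamma_2=3$, large $n$ and the smallest $\lambda_2$ allowed by (1), Theorem 2 gives the average error $O((m+1)\Lambda_1/n+m\bar b\sqrt{\Lambda_1/n})$.

*Remark 1.* If $p<p_0$, one can append $p_0$ independent $N(0,\sigma^2)$ coordinates to each local estimate before computing the weights. Theorem 1 applies to the padded vectors, and hence bounds $\|\Pi\xi\|_F^2$ for any $p\ge1$.

## 4 | STUDY ON LOW SPLINE DIMENSION

We now show that a condition relating $p$ and $\Delta$ is necessary.

**Theorem 3.** *Fix $p\ge2$, let $\Sigma=I_p$, and let all $\theta_i$ be equal.*

1. *There are bipartite graphs with $n\to\infty$ and $\Delta=2p+2$, satisfying (C2) with $A=3p+3$, that have the following property. For some distance-based tree, one cut has $\mathrm{BSS}\ge n/60$ with probability tending to one.*
2. *On the planar graph $K_{2,n-2}$, the MST has one cut for which $\mathrm{BSS}/n$ converges almost surely to a positive limit.*

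Compare part 1 with regime (a), for $\chi=2$, $\kappa=1$ and fixed $p$, $\Delta$ and $A$. The worst case of $\Gamma$ over graphs and distance-based trees is $O_p(\log^5n)$ when $p\ge C\Delta$, and of order $n$ when $2\le p\le\Delta/2-1$. The critical dimension is therefore of order $\Delta$. The tree in part 1 is designed to overfit and is not the MST. Part 2 shows that the MST also needs a restriction on the degrees.

## 5 | CONCLUSION

For Gaussian errors on a sparse graph, a sufficiently rich spline basis protects a distance-based tree against selection bias. Since $J\to\infty$ in the usual spline asymptotics, the dimension condition eventually holds whenever $\Delta$ and $\kappa$ are bounded, however fast $n$ grows.

Several limitations remain. The constant $C_0$ is large, so the results do not certify analyses with five or six basis functions. We do not know whether the MST itself can overfit on a bounded-degree graph when $p<p_0$. The powers of the logarithm are not claimed to be optimal. Non-Gaussian errors, spatially correlated errors, tuning by BIC, and local solutions with $Q(\hat\alpha)>Q(\theta)$ are not covered.

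## SUPPORTING INFORMATION

### S1 | Cited results

**(R1)** (Finner, 1992.) Let $f_v\ge0$ be functions of independent variables, with each variable entering at most $\Delta$ of the functions. Then $E\prod_vf_v\le\prod_v(Ef_v^\Delta)^{1/\Delta}$.

**(R2)** (Halko et al., 2011, Proposition 10.4.) The least singular value $s$ of an $a\times b$ standard Gaussian matrix with $b\ge a+4$ satisfies $P\{1/s\ge te\sqrt b/(b-a+1)\}\le t^{-(b-a)}$ for $t\ge1$.

**(R3)** (Polyanskiy & Wu, 2020, Theorem 2 and Appendix A.) Let the $s_v$ be independent signs with arbitrary laws. Given the signs, let the edge observations $Y_{uv}$ be independent, with density $f_{uv}^{\pm}$ when $s_us_v=\pm1$. Open each edge independently with probability $\min\{1,\int(\sqrt{f_{uv}^+}-\sqrt{f_{uv}^-})^2\}$, which bounds the contraction coefficient of its channel. Then

$$I(s_i;s_v\mid Y)\le(\log2)\,P(i\text{ and }v\text{ are joined by an open path}).$$

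**(R4)** (Tropp, 2012.) Consider independent positive semidefinite $n\times n$ matrices of norm at most $b$, whose sum $S$ has $\|ES\|\le\mu$. For $a>0$,

$$P(\|S\|\ge t)\le n\exp\{-at+\mu(e^{ab}-1)/b\}.$$

**(R5)** (Delyon, 2009.) For real $y$, $e^{y-y^2/6}\le1+y+y^2/3$.

In Sections S2 and S3, and in the proof of Theorem 1, we rotate and rescale so that $\sigma=1$ and $\Sigma$ is diagonal. The columns of $\xi$ are then independent. For a set $I$ of coordinates, $D^I$ denotes the squared neighbor distances computed from those coordinates only. Auxiliary variables used for different disjoint sets $I$ are generated independently.

### S2 | Independent noise hidden in exact distances

**Lemma S1.** *Let $q\ge20\Delta$ be an integer, let $|I|\ge\chi q+1$, and let $x\in\mathbb R^n$ be a column of $\xi$ indexed by $I$. Put $s_v=\operatorname{sign}x_v$. On an enlarged probability space, there are a $\sigma$-field $\mathcal H$ and variables $\zeta_e>0$ and $U_e$, indexed by the edges, with the following properties.*

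1. *The $|x_v|$ and $\zeta_e$ are $\mathcal H$-measurable. The $s_v$, the $U_e$ and $\mathcal H$ are mutually independent, and $U_e$ has density $f(t)=\frac{15}{16}(1-t^2)_+^2$.*
2. *$D^I$ is determined by $\mathcal H$ and the variables*
$$Y_{uv}=\tau_{uv}s_us_v+U_{uv},\qquad \tau_{uv}=|x_ux_v|\,\zeta_{uv}.$$
3. *The family $(\zeta_e)$ is independent of $x$. If an edge set $F$ has maximum degree $d$, $t\in\{1,2\}$ and $td\Delta\le q/2$, then*
$$E\prod_{e\in F}\zeta_e^t\le(2\kappa/\sqrt q)^{t|F|}.$$

*Proof.* **Step 1: one free block at each vertex.** Fix a proper coloring $c(\cdot)$ with $\chi$ colors. Choose $\chi$ disjoint blocks of $q$ coordinates in $I$, none containing the coordinate of $x$. Write block $c$ of $\xi_v$ as $z_v^c+\tilde z_v^c$, where the summands are independent Gaussian vectors and $z_v^c\sim N(0,I_q/\kappa)$. Call $z_v=z_v^{c(v)}$ the free block of $v$.

Let $\mathcal H_0$ be generated by the $|x_v|$, all the $\tilde z$, all the non-free $z$, and the remaining coordinates in $I$. For a neighbor $u$ of $v$, put

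$$m_{vu}=z_u^{c(v)}+\tilde z_u^{c(v)}-\tilde z_v^{c(v)}.$$

This vector is $\mathcal H_0$-measurable because $c(u)\ne c(v)$. Up to an $\mathcal H_0$-measurable term,

$$D^I_{uv}=-2|x_ux_v|s_us_v+\|z_v-m_{vu}\|^2+\|z_u-m_{uv}\|^2. \tag{S1}$$

**Step 2: one private subspace for each neighbor.** Let $v$ have degree $d$. Let $M$ be the $d\times q$ matrix with rows $m_{vu}$, and let $\rho_v>0$ be its least singular value. The matrix $W_0=\rho_vM^\top(MM^\top)^{-1}$ satisfies $MW_0=\rho_vI_d$ and $W_0^\top W_0\preceq I_d$. Let $N$ have $d$ orthonormal columns in $\ker M$, and use the standard dilation

$$W=W_0+N(I_d-W_0^\top W_0)^{1/2}.$$

Then $W^\top W=I_d$ and $MW=\rho_vI_d$.

Since $q\ge8d$, there are $6d$ further orthonormal vectors in $\ker M$ that are orthogonal to $N$. Let $E_{vu}$ be spanned by the column $w_{vu}$ of $W$ and six of these vectors, with different vectors for different $u$. All choices are made $\mathcal H_0$-measurably. The seven-dimensional spaces $E_{vu}$ are mutually orthogonal, and the projection of $m_{vu}$ onto their sum is $\rho_vw_{vu}$.

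Let $z_v^\perp$ be the component of $z_v$ orthogonal to this sum. Let $r_{vu}$ be the norm of its component in $E_{vu}$, and put $U'_{vu}=\langle z_v,w_{vu}\rangle/r_{vu}$. Given $\mathcal H_0$, all these variables and the signs are independent. Moreover, $\kappa r_{vu}^2$ is chi-squared with seven degrees of freedom, and $U'_{vu}$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^7$, which has density $f$. We have

$$\|z_v-m_{vu}\|^2=\|z_v^\perp\|^2+\sum_{u'}r_{vu'}^2+\|m_{vu}\|^2-2\langle z_v^\perp,m_{vu}\rangle-2\rho_vr_{vu}U'_{vu}.$$

Let $\mathcal H$ be generated by $\mathcal H_0$, all $z_v^\perp$, all $r_{vu}$, and the $U'_{uv}$ with $u<v$. For an edge $e=uv$ with $u<v$, put $U_e=U'_{vu}$ and $\zeta_e=1/(\rho_vr_{vu})$. By (S1), $D_e^I+2Y_e/\zeta_e$ is $\mathcal H$-measurable. This proves parts 1 and 2.

**Step 3: moments.** The families $x$, $(\rho_v)$ and $(r_{vu})$ are independent, and $Er_{vu}^{-2}=\kappa/5$. Condition on all the $\tilde z$. Then $M$ is a fixed matrix plus a matrix of independent $N(0,1/\kappa)$ entries.

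Projecting the rows of $M$ onto a $(q-\Delta)$-dimensional space orthogonal to the rows of the fixed matrix can only decrease the least singular value. So can adding rows. Hence $\sqrt\kappa\rho_v$ stochastically dominates the least singular value of a $\Delta\times(q-\Delta)$ standard Gaussian matrix. By (R2),

$$P\{\rho_v^{-1}\ge3.03\,t\sqrt{\kappa/q}\}\le t^{-0.9q},\qquad t\ge1.$$

Integrating gives $\|\rho_v^{-1}\|_{L^{q/2}}\le4\sqrt{\kappa/q}$.

Each vector $z_u^c$ enters at most $\Delta$ of the $\rho_v$, and each $\rho_v^{-1}$ has exponent at most $td$ in the product in part 3. Apply (R1), and use $4/\sqrt5<2$. ∎

### S3 | One coordinate given the distances

**Lemma S2.** *In regime (a) or (b), let $|I|\ge p_0$ and let $x$ be a column of $\xi$ indexed by $I$. There are a decomposition $x=x'+x''$ and a random matrix $B$ such that*

$$0\preceq B\preceq C\nu I_n,\qquad EB=E\,x'x'^\top,\qquad E\|x''\|^2\le(np)^{-2},$$

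*and, for every $a\in\mathbb R^n$,*

$$E\big[\exp(\langle a,x'\rangle-a^\top Ba/2)\mid D^I\big]\le1. \tag{S2}$$

*Proof in regime (a).* Apply Lemma S1 with $q=\lceil360\kappa^2\Delta\rceil$. Let $\mathcal F_i$ be generated by $\mathcal H$, $Y$ and $s_1,\dots,s_i$. Put

$$\psi_{iv}=E(s_v\mid\mathcal F_i)-E(s_v\mid\mathcal F_{i-1}).$$

Reversing all signs does not change $Y$, so $E(s_v\mid\mathcal F_0)=0$. Therefore $x_v=|x_v|\sum_i\psi_{iv}$.

We first bound the contribution of distant vertices. Since $\int((\sqrt f)')^2=5/2$,

$$\int\big(\sqrt{f(t-\tau)}-\sqrt{f(t+\tau)}\big)^2dt\le10\tau^2.$$

Fix $\mathcal H$. Pinsker's inequality gives $E(\psi_{iv}^2\mid\mathcal H)\le2I(s_i;s_v\mid Y,s_1,\dots,s_{i-1})$. Fixing $s_1,\dots,s_{i-1}$ leaves the signs independent, so (R3) applies and yields

$$E(\psi_{iv}^2\mid\mathcal H)\le2\sum_{\pi}\prod_{e\in\pi}10\tau_e^2,$$

where the sum is over self-avoiding paths $\pi$ from $v$ to $i$. For a path of length $\ell$ starting at $v$, Lemma S1 and $Ex_u^4\le3$ give

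$$E\Big[x_v^2\prod_{e\in\pi}10\tau_e^2\Big]\le(120\kappa^2/q)^\ell\le(3\Delta)^{-\ell}.$$

Let $R=\lceil4L\rceil$, and let $N_i$ be the ball of radius $R$ around $i$. There are at most $\Delta^\ell$ paths of length $\ell$ from $v$. By orthogonality of martingale differences,

$$E\Big(|x_v|\sum_{i\notin N_v}\psi_{iv}\Big)^2\le2\sum_{\ell>R}3^{-\ell}=3^{-R}\le(np)^{-4}. \tag{S3}$$

Next put $V=AR^2$ and $V'=2V+48L$. Define the $\mathcal H$-measurable event

$$\Omega=\Big\{\max_i\sum_{v\in N_i}x_v^2\le V'\Big\}.$$

Since $Ee^{x_v^2/4}\le\sqrt2$, we have $P(\Omega^c)\le n(np)^{-12}$. Define martingale differences $d_i\in\mathbb R^n$ by $d_i(v)=1_\Omega1\{v\in N_i\}|x_v|\psi_{iv}$, and put

$$x'=\sum_id_i,\qquad B=\frac13\sum_id_id_i^\top+\frac23\sum_iE(d_id_i^\top\mid\mathcal F_{i-1}).$$

Then $EB=Ex'x'^\top$. By (S3) and the Cauchy–Schwarz inequality,

$$E\|x''\|^2\le n(np)^{-4}+\sqrt3\,n\,P(\Omega^c)^{1/2}\le(np)^{-2}.$$

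Because $|\psi_{iv}|\le2$, we have the deterministic bound $\langle a,d_i\rangle^2\le4V'\sum_{v\in N_i}a_v^2$. Each vertex lies in at most $V$ balls, so $B\preceq4VV'I_n\preceq CA^2L^4I_n$.

Finally, let $y_i=\langle a,d_i\rangle$. By (R5),

$$E(e^{y_i-y_i^2/6}\mid\mathcal F_{i-1})\le\exp\{E(y_i^2\mid\mathcal F_{i-1})/3\}.$$

Iterating proves (S2) conditionally on $\mathcal F_0$, which determines $D^I$.

*Proof in regime (b).* Apply Lemma S1 with $q=\lceil C\kappa^2\Delta^2\rceil$. The two possible laws of $Y_e$ are at total variation distance $P(|U_e|\le\tau_e)\le2\tau_e$. Given $\mathcal H$, we can therefore generate $Y$ as follows. Open each edge with probability equal to this distance, independently of the other edges and of the signs. On a closed edge, draw $Y_e$ from the normalized common part of the two laws. On an open edge, draw it from the appropriate remainder.

Condition on $\mathcal H$, $Y$, the open edges, and the products $s_us_v$ on open edges. The restriction $x_S$ of $x$ to each open cluster $S$ is then known up to a sign, and these signs are independent and uniform.

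Let $S(v)$ be the cluster of $v$, and put $c_1=Ee^{|Z|+Z^2/4}$ for standard normal $Z$. Consider a subtree $F$ of $\mathcal G$ rooted at $v$, with $\ell$ edges, degrees $d_u$ and numbers of children $k_u$. Using $|t|^d\le d!\,e^{|t|}$, $d_u!\le2^{k_u}k_u!$ and Lemma S1, we obtain

$$E\big[e^{\|x_F\|^2/4}1\{F\text{ is open}\}\big]\le c_1(8c_1\kappa/\sqrt q)^\ell\prod_{u\in F}k_u!.$$

There are at most $4^\ell$ ordered rooted trees with $\ell$ edges, and each has at most $\Delta^\ell$ embeddings rooted at $v$. Thus $\sum_F\prod_uk_u!\le(4\Delta)^\ell$. Every cluster has an open spanning tree, so summing over $\ell$ gives

$$Ee^{\|x_{S(v)}\|^2/4}\le2c_1\qquad\text{when }\sqrt q\ge64c_1\kappa\Delta.$$

Consequently, the event $\Omega=\{\max_S\|x_S\|^2\le CL\}$ has $P(\Omega^c)\le(np)^{-11}$. Put $x'=1_\Omega x$ and $B=1_\Omega\sum_Sx_Sx_S^\top$. The clusters are disjoint, so $B\preceq CLI_n$. The independence of their signs gives $EB=Ex'x'^\top$, and $\cosh t\le e^{t^2/2}$ gives (S2). The bound on $x''$ follows from the Cauchy–Schwarz inequality as before. ∎

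### S4 | Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Partition the $p$ coordinates into groups $I$ with $p_0\le|I|\le2p_0$. Apply Lemma S2 to each column $j$ within its group, obtaining $x_j'$, $x_j''$ and $B_j\preceq\bar\nu I_n$, where $\bar\nu=C\nu$. Let $\xi'$ and $\xi''$ be the matrices with these columns.

Let $\mathcal D$ be generated by all the $D^I$. It determines $D=\sum_ID^I$, and the groups remain independent given $\mathcal D$.

Fix a $\mathcal D$-measurable projection $\Pi$ of rank at most $k$, and put $\lambda=\varepsilon/\bar\nu$. We use the method of mixtures (de la Peña et al., 2009). In (S2), take $a=\sqrt\lambda\,\Pi g$ and integrate over $g\sim N(0,I_n)$. The integral of the exponential equals

$$\det(I_n+\lambda\Pi B_j\Pi)^{-1/2}\exp\Big\{\frac\lambda2(\Pi x_j')^\top(I_n+\lambda\Pi B_j\Pi)^{-1}\Pi x_j'\Big\}.$$

This is at least $e^{Z_j}$, where

$$Z_j=\frac\lambda2\Big(\frac{\|\Pi x_j'\|^2}{1+\varepsilon}-\operatorname{tr}\Pi B_j\Big).$$

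Hence $E(e^{Z_j}\mid\mathcal D)\le1$. Hölder's inequality within groups and independence between groups give

$$E\Big[\exp\Big(\sum_jZ_j/(2p_0)\Big)\,\Big|\,\mathcal D\Big]\le1.$$

Apply Markov's inequality at level $n^{-4k}$, and sum over all $k$ and all $\Pi\in\mathcal M_k$. With probability at least $1-1/n$, simultaneously,

$$\|\Pi\xi'\|_F^2\le(1+\varepsilon)\,k\Big(\Big\|\sum_jB_j\Big\|+\frac{16p_0\bar\nu\log n}{\varepsilon}\Big).$$

By the triangle inequality in $L^2$, $\|EB_j\|\le(\sqrt{\Sigma_{jj}}+1/(np))^2$. Therefore $\|E\sum_jB_j\|\le\operatorname{tr}\Sigma+1$. Apply (R4) to the independent matrices $\sum_{j\in I}B_j$, with $b=2p_0\bar\nu$ and $a=\varepsilon/b$. Since $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$, with probability at least $1-1/n$,

$$\Big\|\sum_jB_j\Big\|\le(1+\varepsilon)(\operatorname{tr}\Sigma+1)+\frac{4p_0\bar\nu\log n}{\varepsilon}.$$

Also $\|\xi''\|_F^2\le1$ with probability at least $1-1/n$, by Markov's inequality. Combine these three bounds with

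$$\|\Pi\xi\|_F^2\le(1+\varepsilon)\|\Pi\xi'\|_F^2+(1+1/\varepsilon)\|\xi''\|_F^2,$$

and replace $\varepsilon$ by $\varepsilon/7$. ∎

*Proof of Corollary 1.* The tree is a function of $D$, and it has at most $n^k$ partitions with $k$ cuts. For each of them, $\mathrm{BSS}=\|\Pi\xi\|_F^2$, where $\Pi$ is the rank-$k$ projection onto the piecewise constant vectors with mean zero. This proves part 1.

In part 2, regime (b) eventually holds, and $\sigma^2p_0L\log n=o(\operatorname{tr}\Sigma)$. Letting $\varepsilon\to0$ slowly gives the upper bound.

For the lower bound, cutting off a leaf $v$ gives $\mathrm{BSS}=\frac n{n-1}\|\xi_v-\bar\xi\|^2$. For each fixed $v$, this is distributed as $\|N(0,\Sigma)\|^2$. By the chi-squared lower tail bound, its minimum over all $v$ is at least $\operatorname{tr}\Sigma-2\sqrt{2\sigma^2\operatorname{tr}\Sigma\,\log n}$ with probability at least $1-1/n$. ∎

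### S5 | Proofs of Lemma 1, Theorem 2 and Corollary 2

*Proof of Lemma 1.* The weights are almost surely distinct, and their squares equal $D$ on $\mathcal G_0$. An edge of $\mathcal G_0$ outside $F_0$ is the heaviest edge of a cycle in $\mathcal G_0$. That cycle also lies in $\mathcal G$, so the edge is not in the MST. ∎

*Proof of Theorem 2.* Root each component of $F_0$ at its smallest label. Let $S_v$ consist of $v$ and its descendants in $F_0$.

For each spanning subforest of $F_0$ with $k$ components, put in $\mathcal M_k$ the projection onto the vectors that are constant on those components. There are at most $n^{k-1}$ such subforests. Add to $\mathcal M_1$ the $n$ projections onto the indicators of the $S_v$.

Write $\omega_v=H\xi_v$, $\omega(S)=\sum_{v\in S}\omega_v$ and $\Lambda'=h_2^2\Lambda_1$. On the event of Theorem 1,

$$\|\Pi\omega\|_F^2\le k\Lambda'\quad(\Pi\in\mathcal M_k),\qquad\|\omega(S_v)\|\le\sqrt{n\Lambda'}. \tag{S4}$$

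**Step 1: the basic inequality.** Put $\delta=\hat\alpha-\theta$. We claim that the sparsity penalty at $\beta_i^*$ exceeds that at $\hat\beta_i$ by at most $h_1\|\delta_i\|^2/4$. The excess is nonpositive unless $\beta_i^*\ne0$ and $\|\hat\beta_i\|<\gamma_1\lambda_{1i}$. In that case, (C4) gives $h_1\|\delta_i\|^2/4\ge\gamma_1\lambda_{1i}^2/2$, which proves the claim.

Let $F=\mathcal T\cap\mathcal G_0$. By Lemma 1, $F$ is a subforest of $F_0$, and it has $m+1$ components. Call an edge $uv\in F$ *large* if $\|\delta_u-\delta_v\|>\gamma_2\lambda_2$, and *small* otherwise. Let $b$ be the number of large edges. Since $\mathcal P(t;\gamma,\lambda)\ge\lambda t/2$ for $t\le\gamma\lambda$, the inequality $Q(\hat\alpha)\le Q(\theta)$ implies

$$\frac{h_1}4\|\delta\|_F^2+\frac{b\gamma_2\lambda_2^2}2+\frac{\lambda_2}2\sum_{uv\text{ small}}\|\delta_u-\delta_v\|\le\langle\omega,\delta\rangle+mP_*, \tag{S5}$$

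where $P_*=\min\{\gamma_2\lambda_2^2/2,\lambda_2\bar b\}$.

**Step 2: the noise term.** The small edges form $k=m+1+b$ components. Let $W$ consist of their top vertices, together with the lowest common ancestors in $F_0$ of all pairs of these vertices that have one. Then $|W|\le2k$, and $W$ is closed under taking lowest common ancestors.

For $w\in W$, let $P_w$ be the set of vertices whose nearest ancestor in $W$ is $w$, counting a vertex as its own ancestor. Let $\Pi\in\mathcal M_{|W|}$ be the projection for this partition.

If $u\in P_w\setminus\{w\}$, then the edge from $u$ to its parent $u^-$ is small. By closure, $S_u\cap P_w$ equals $S_u$ with at most one set $S_{w'}$ removed. Likewise, $P_w$ equals $S_w$ with at most $\Delta$ such sets removed. By (S4) and (1),

$$\|(\omega-\Pi\omega)(S_u\cap P_w)\|\le\|\omega(S_u\cap P_w)\|+\|\omega(P_w)\|\le(\Delta+3)\sqrt{n\Lambda'}\le\lambda_2/2.$$

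Summation by parts on each $P_w$ gives

$$\langle\omega-\Pi\omega,\delta\rangle=\sum_{w\in W}\sum_{u\in P_w\setminus\{w\}}\big\langle(\omega-\Pi\omega)(S_u\cap P_w),\ \delta_u-\delta_{u^-}\big\rangle.$$

This is at most the third term on the left of (S5). The remaining part satisfies

$$\langle\Pi\omega,\delta\rangle\le\sqrt{2k\Lambda'}\,\|\delta\|_F\le\frac{h_1}8\|\delta\|_F^2+\frac{4(m+1+b)\Lambda'}{h_1}.$$

By (1), the terms involving $b$ cancel in our favor. What remains is $h_1\|\delta\|_F^2/8\le4(m+1)\Lambda'/h_1+mP_*$. ∎

*Proof of Corollary 2.* Equality in (1) bounds the right side of Theorem 2 by $64(h_2/h_1)^2(m+1)\Lambda_1$. Since $L\log n=O(p+\log^2n)$, we have $\Lambda_1=O((J+\log^2n)/T)$. ∎

### S6 | Proof of Theorem 3

*Part 1.* Take layers $\mathcal L_1,\dots,\mathcal L_{2N}$ of $p+1$ vertices each, and join consecutive layers completely. For $N\ge2$, this graph is bipartite, has $\Delta=2p+2$, and satisfies (C2) with $A=3p+3$.

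Fix $o\in\mathcal L_1$ and distinct $a,b\in\mathcal L_2$, and define the affine function $\phi(x)=\langle x-\xi_o,\xi_a-\xi_b\rangle$. We show by trilateration that $D$ determines $\phi(\xi_u)$ on all odd layers. For $u\in\mathcal L_1$,

$$2\phi(\xi_u)=D_{ub}-D_{ua}-D_{ob}+D_{oa}.$$

For an even layer $\mathcal L_t=\{v_0,\dots,v_p\}$, the map

$$\Psi(x)=\big(\|x-\xi_{v_0}\|^2-\|x-\xi_{v_l}\|^2\big)_{l=1}^p$$

is almost surely an affine bijection of $\mathbb R^p$. Its values on $\mathcal L_{t-1}\cup\mathcal L_{t+1}$ are differences of entries of $D$. By induction, the affine function $\phi\circ\Psi^{-1}$ is known at the $p+1$ affinely independent points $\Psi(\xi_u)$, $u\in\mathcal L_{t-1}$. It is therefore known everywhere, and this gives $\phi$ on $\mathcal L_{t+1}$.

Now form two paths, one through the first vertices of the layers and one through the second vertices, and join them by one edge. Let $O$ be the set of remaining vertices in odd layers, so that $|O|=N(p-1)\ge n/6$. Attach $u\in O$ to the second path if $\phi(\xi_u)$ exceeds its average over $O$. Attach all other remaining vertices to the first path. This tree is distance-based.

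Cut the joining edge, and let $S$ be the side containing the second path. Let $e$ be the unit vector along $\xi_a-\xi_b$. The variables $\langle\xi_u,e\rangle$, $u\ne a,b$, are independent standard normals. By the law of large numbers,

$$\sum_{u\in S}\langle\xi_u-\bar\xi,e\rangle=|O|/\sqrt{2\pi}+o_p(n).$$

Hence

$$\mathrm{BSS}\ge\frac4n\Big\|\sum_{u\in S}(\xi_u-\bar\xi)\Big\|^2\ge\frac n{18\pi}-o_p(n),$$

and $18\pi<60$.

*Part 2.* Let $a$ and $b$ be the two hubs. The MST contains the shorter edge at every other vertex, and exactly one additional edge. Cutting that edge splits the points along the hyperplane bisecting $\xi_a$ and $\xi_b$. Let $c$ be the distance from this hyperplane to the origin. Given the hubs, the strong law gives

$$\frac{\mathrm{BSS}}n\to\frac{\varphi(c)^2}{\Phi(c)\{1-\Phi(c)\}}>0,$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function. ∎
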